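# Certified Weighted Shapley Vectors of Nonnegative Product Games in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei and Wei compute the Shapley vector of the game $T(S)=1-\prod_{j\in S}(1-p_j)$ in $\frac32n^2+O(n)$ operations, with a certified error that depends on the instance. We treat every product game $v(S)=\prod_{j\in S}u_j-1$ with factors $u_j\ge0$, and every *weighted* Shapley value with positive weights. In this generality an exact value can have exponentially many digits.

We prove that all $n$ values can be computed deterministically, each with relative error at most $\varepsilon$, in
$$O\big(n\log^5(n/\varepsilon)\big)$$
operations, whatever the sizes of the factors and weights. If the factors and the ratios of the weights are at most $\exp(n^{1/20})$, then $O(n)$ operations suffice for relative error $n^{-c}$, for any fixed $c$. This case contains all the games $T$ with equal weights. Operations are counted in exact real arithmetic, with elementary functions and the floor function at unit cost. Rounding errors are not analysed.

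*Key words:* weighted Shapley value; product games; certified relative error; fast summation.

## 1. Known methods for product games and the remaining gap

### 1.1. Weighted Shapley values

Let $N=\{1,\dots,n\}$ with $n\ge2$. Let $w_1,\dots,w_n>0$ be weights, and put $w(S)=\sum_{j\in S}w_j$. The weighted Shapley value (Shapley 1953; Kalai and Samet 1987) divides the Harsanyi dividend of each coalition in proportion to the weights. For the product game $v(S)=\prod_{j\in S}u_j-1$ it is
$$\phi_i=\sum_{S\ni i}\frac{w_i}{w(S)}\prod_{j\in S}(u_j-1).\tag{1.1}$$
Equal weights give the ordinary Shapley value. The Bernoulli network game $T$ equals $-v$ with $u_j=1-p_j$.

### 1.2. Methods for equal weights

With equal weights, $\phi_i$ is the integral of a polynomial of degree less than $n$. Three methods rest on this fact.

**Anchor and propagate.** Wei and Wei (2025) compute one value of $T$ exactly and estimate the others from it. Their Theorem 8.1 certifies the error. The cost is $\frac32n^2+O(n)$, and for a fixed expansion order the accuracy is determined by the instance.

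**Fast polynomial arithmetic.** The same paper describes an exact FFT–multipoint method with $O(n\log^2n)$ operations.

**QuadraSHAP.** Mohammadi et al. (2026) use $m$ Gauss–Legendre nodes and $O(nm)$ operations. They allow arbitrary real factors and certify a prescribed absolute error. Their bound needs $m$ of order at least $\sqrt n$ when a fixed fraction of the factors is bounded away from $1$.

### 1.3. The gap and the scope of this study

**1. Unequal weights.** For integer weights the corresponding polynomial has degree up to $w(N)-1$, which can be exponential in the length of the input. The anchor identities use the symmetry of the value, and even a single exact anchor can have $\Omega(2^n)$ digits (Proposition 7.1).

**2. Relative error.** Weighted values can be very small. If all $u_j=0$ and $w=(n,1,\dots,1)$, then $|\phi_1|=1/\binom{2n-1}{n}$. An absolute error bound of moderate size says nothing about such a player, so we ask for
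$$|\hat\phi_i-\phi_i|\le\varepsilon|\phi_i|\qquad\text{for every }i.\tag{1.2}$$

**3. Model of computation.** We count operations on exact real numbers. Arithmetic, comparisons, array access, $\exp$, $\ln$, $\cos$ and floor each cost one unit. The cosine is used only for Chebyshev points and their weights. The floor is used only to find binary exponents and indices.

**4. Results.**

**Theorem 1.** *For all factors $u_j\ge0$, all weights $w_j>0$ and all $\varepsilon\in(0,\frac12)$, a deterministic algorithm computes a vector satisfying (1.2) in $O(n\log^5(n/\varepsilon))$ operations. The implied constant is absolute.*

**Theorem 2.** *Fix $c>0$. Suppose that $0\le u_j\le\exp(n^{1/20})$ for all $j$ and that $\max_jw_j/\min_jw_j\le\exp(n^{1/20})$. Then a deterministic algorithm achieves (1.2) with $\varepsilon=n^{-c}$ in $O(n)$ operations. The implied constant depends only on $c$.*

There are $n$ outputs, so the order in Theorem 2 is optimal, and that in Theorem 1 is optimal up to the logarithmic factor.

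### Organization of the paper

Section 2 discusses related work. Section 3 studies an integral representation of (1.1), and Section 4 evaluates a quadrature rule for all players at once. Section 5 selects the nodes and proves Theorem 1. Section 6 proves Theorem 2. Section 7 gives an example, applications and a comparison.

## 2. Related work: choice models and fast summation

### 2.1. Special cases in choice and ranking models

The case $u_j\ge1$ gives the choice probabilities of a logit model in which the alternatives are considered independently (Section 7.2). For this model, Aoki-Sherwood et al. (2024) approximate a single probability multiplicatively, in time polynomial in $n$ and $1/\varepsilon$.

The case $u_j=0$ gives the last-place probabilities of a Plackett–Luce ranking. Inariba (2026) computes the probabilities of all places numerically. That method works within a preset bound on the ratios of the weights, and in its basic form it is accurate in absolute terms.

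### 2.2. Techniques used here

The integral representation goes back to Owen (1972). Complex bounds on the integrand were used for equal weights by Mohammadi et al. (2026) and by Wei and Wei (2025). Chebyshev interpolation on a tree of intervals comes from the fast multipole method (Dutt, Gu and Rokhlin 1996).

Rokhlin (1988) gave a fast Laplace transform with absolute error. For relative error we use the Newton polygon, as Imbach and Moroz (2023) do for polynomials. Lemma 4.1 adapts that idea to arbitrary real exponents. Discarding intervals by means of a bound on the second derivative is classical in global optimization (Brent 1973).

### 2.3. Position of this work

The main new step is the construction of one positive quadrature rule with $O(n\log^2(n/\varepsilon))$ nodes that has small relative error for every player. Its size is controlled by a count of the intervals on which some integrand is close to its maximum (Lemma 5.1). We know of no earlier nearly linear bound for (1.1) with arbitrary positive weights.

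## 3. From the dividend sum to a one-dimensional integral

### 3.1. Setting and notation

For $x>0$ put
$$f_j(x)=1+(u_j-1)e^{-w_jx},\qquad E_j(x)=e^{w_jx}f_j(x)=u_j+e^{w_jx}-1 .$$
Both functions are positive. Let $F=\prod_jf_j$ and $h=\ln F$. Substituting $1/w(S)=\int_0^\infty e^{-w(S)x}dx$ in (1.1) gives
$$\phi_i=(u_i-1)w_iI_i,\qquad I_i=\int_0^\infty g_i(x)\,dx,\qquad g_i=e^{-w_ix}\prod_{j\ne i}f_j=\frac F{E_i}.\tag{3.1}$$
It therefore suffices to approximate the positive numbers $I_i$.

Write $h=h_-+h_+$, where $h_-$ collects the terms $\ln f_j$ with $u_j<1$ and $h_+$ those with $u_j>1$. Then $h_-$ is concave and $h_+$ is convex. Set
$$\kappa=-h_-''=\sum_{u_j<1}\kappa_j,\qquad \kappa_j(x)=\frac{w_j^2(1-u_j)e^{-w_jx}}{f_j(x)^2}.$$
Each $\kappa_j$ is decreasing. With $s=w_jx$, the inequality $se^{-s/2}\le1-e^{-s}$ gives
$$x^2\kappa_j(x)\le\frac{s^2e^{-s}}{(1-e^{-s})^2}\le1.\tag{3.2}$$

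Throughout,
$$b=\lceil C_0\ln(n/\varepsilon)\rceil,\qquad \eta=e^{-b},\qquad d=3b,\qquad \Lambda=2(n+b).$$
A quantity is *negligible* if it is at most $(nb)^C\eta$ for an absolute constant $C$ independent of $C_0$. We take the constant $C_0$ so large that $b\ge512$ and all the negligible quantities below are less than $\varepsilon/10$. Note that $\log(nb)=O(b)$.

### 3.2. The shape of the integrands

Let $R_j=[\eta/(nw_j),\ \Lambda/w_j]$.

**Lemma 3.1.** *For every player $i$, every $x>0$ and every real $\tau$:*

(a) $x\,g_i(x)\le nI_i$;

(b) $|g_i(x+\mathrm i\tau)|\le g_i(x)\exp(\tau^2\kappa(x)/2)$;

(c) *the integral of $g_i$ outside $\bigcup_{j:\,w_j\ge w_i}R_j$ is at most $2\eta I_i$.*

*Proof.* (a) Each $f_j(x)/x$ is nonincreasing. This is clear for $u_j\ge1$. For $u_j<1$ it holds because $f_j$ is concave and $f_j(0)\ge0$. Hence $g_i(t)\ge(t/x)^{n-1}g_i(x)$ for $0<t\le x$. Integrate over $t$.

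(b) If $u_j\ge1$, then $|f_j(x+\mathrm i\tau)|\le f_j(x)$. If $u_j<1$, then
$$|f_j(x+\mathrm i\tau)|^2=f_j(x)^2+2(1-u_j)e^{-w_jx}(1-\cos w_j\tau)\le f_j(x)^2\big(1+\tau^2\kappa_j(x)\big).$$
Multiply over $j\ne i$.

(c) Let $\Phi$ be the product of the $f_j$ with $j\ne i$ and $u_j<1$. Expanding the other factors writes $g_i$ as a positive combination of functions $e^{-Wx}\Phi(x)$, where $W=w(S)$ for some $S\ni i$. Normalize one such function to a probability density.

Since $\Phi$ is nondecreasing, this distribution stochastically dominates the exponential distribution of rate $W$. Its mass below $\eta/W$ is thus at most $\eta$. Since $\Phi(x)/x^{n-1}$ is nonincreasing, it is dominated by the gamma distribution of shape $n$ and rate $W$. By Markov's inequality for $e^{Wx/2}$, its mass above $\Lambda/W$ is at most $2^ne^{-\Lambda/2}\le\eta$.

Finally, let $j$ have the largest weight in $S$. Then $w_j\ge w_i$ and $w_j\le W\le nw_j$, so $[\eta/W,\Lambda/W]\subseteq R_j$. ∎

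### 3.3. Octaves and panels

An *octave* is an interval $J=[X,2X]$ with $X$ an integer power of two. Suppose we are given a number
$$K_J\ge\max\{\kappa(X/2),\ 4b/X^2\}.\tag{3.3}$$
Let $\delta_J$ be the largest integer power of two with $K_J\delta_J^2\le b$. Then $\delta_J\le X/2$ and $K_J\delta_J^2>b/4$. Cut $J$ into closed *panels* of length $\delta_J$.

On each panel we use Fejér's first rule, the interpolatory rule at the $d$ Chebyshev points. Its weights are positive and can be computed in $O(d^2)$ operations, and it is exact for polynomials of degree less than $d$ (Davis and Rabinowitz 1984).

**Lemma 3.2.** *On any panel of $J$, this rule integrates $g_i$ with error at most $8n\eta I_i\,\delta_J/X$.*

*Proof.* The disc of radius $\delta_J$ about the midpoint of the panel lies in $\operatorname{Re}z\ge X/2$. By Lemma 3.1(a),(b), $|g_i|\le B:=2nI_ie^{b/2}/X$ on this disc. By Cauchy's estimates, the Taylor polynomial of degree $d-1$ is within $2B\,2^{-d}$ of $g_i$ on the panel. The quadrature error is therefore at most $4\delta_JB\,2^{-d}$. Now use $e^{b/2}2^{-3b}\le\eta$. ∎

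## 4. Sharing the work among the players

In this section $y_1<\dots<y_L$ are positive points, with $L\le(nb)^{O(1)}$. Put a balanced binary tree on them, and call the set of points below a vertex a *block*. Each point lies in $O(b)$ blocks. Each range of consecutive points is a disjoint union of $O(b)$ blocks.

### 4.1. Positive exponential sums

Let $a_1,\dots,a_L>0$, and let $A$ be the least concave majorant of the points $(y_q,\ln a_q)$. For real $\lambda$ define
$$M(\lambda)=\max_q\,(\ln a_q-\lambda y_q)=\max_q\,(A(y_q)-\lambda y_q),$$
$$Q(\lambda)=\{q:\ A(y_q)-\lambda y_q\ge M(\lambda)-b\}.$$
By concavity, the *window* $Q(\lambda)$ is a range of consecutive indices and can be found by binary search. It has three properties.

- **(W1)** The terms of $\sum_qa_qe^{-\lambda y_q}$ outside $Q(\lambda)$ make up at most a fraction $L\eta$ of the sum.
- **(W2)** If $l<r$ lie in $Q(\lambda)$ and $\ell=y_r-y_l$, then $\lambda$ is within $b/\ell$ of $(A(y_r)-A(y_l))/\ell$.
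- **(W3)** Both ends of $Q(\lambda)$ are nonincreasing in $\lambda$.

The first two follow from the definition. For (W3), let $q$ lie to the right of $Q(\lambda)$, and let $p$ attain $M(\lambda)$. Then $A(y_q)-A(y_p)-\lambda(y_q-y_p)<-b$, and this remains true when $\lambda$ increases. The argument for the left end is symmetric.

**Lemma 4.1.** *After $O(Lb^3)$ operations of preprocessing, the sum of $a_qe^{-\lambda y_q}$ over any range of consecutive indices can be evaluated, for any real $\lambda$, in $O(b^3)$ operations with negligible relative error.*

*Proof.* Consider first the full range. For a block with ends $y_l<y_r$, put
$$\ell=y_r-y_l,\qquad \lambda_0=\frac{A(y_r)-A(y_l)+b}{\ell},\qquad z_q=\frac{y_q-y_l}{\ell}\in[0,1].$$
If the block lies in $Q(\lambda)$, then $\theta=(\lambda_0-\lambda)\ell$ lies in $[0,2b]$ by (W2). Summing over the block,
$$\sum_qa_qe^{-\lambda y_q}=e^{-\lambda y_l}\sum_{k\ge0}\frac{\theta^k}{k!}\Big(\sum_qa_qe^{-\lambda_0\ell z_q}z_q^k\Big).$$
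All terms are nonnegative. The fraction lost by keeping only $k<8b$ is at most the probability that a Poisson variable of mean $2b$ is at least $8b$. This is at most $e^{2b(e-1)-8b}\le\eta$.

The sums in parentheses do not depend on $\lambda$. Store them for all blocks, at cost $O(Lb^2)$. To answer a query, split $Q(\lambda)$ into blocks and add the truncated series, evaluating one-point blocks directly. This costs $O(b^2)$, and (W1) bounds the omitted terms.

For arbitrary ranges, build this structure separately on every block, each with its own majorant. This multiplies both costs by $O(b)$. ∎

### 4.2. Piecewise approximation of one factor

Fix a player $j$, and write $u=u_j$ and $s=w_jx$. We define up to three disjoint open intervals, the *regimes* of $j$. The last two columns of the table follow from $E_j=u+e^s-1$.

| Regime | If $u\le1$ | If $u>1$ | $E_j$, up to a factor $1+O(\eta)$ | $\ln f_j$, up to $O(\eta)$ |
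|---|---|---|---|---|
| constant | $s<\eta u$ | $s<\ln(1+\eta u)$ | $u$ | $\ln u-s$ |
| linear | $u/\eta<s<\eta$ | empty | $s$ | $\ln s$ |
| exponential | $s>b$ | $s>b+\ln u$ | $e^s$ | $0$ |

The remaining values of $x>0$ form the *transition set* $Z_j$.

**Lemma 4.2.** *The set $Z_j$ meets $O(b)$ octaves. It can be cut into $O(b)$ intervals, called pieces, with the following property. On any subinterval of a piece, interpolation at $d$ Chebyshev points approximates $\ln f_j$ with absolute error $O(\eta)$ and $1/E_j$ with relative error $O(\eta)$.*

*Proof.* We work in the variable $s$. If $u\le1$, the transition set lies in $[\eta u,u/\eta]\cup[\eta,b]$. If $u>1$, it is an interval of length at most $2b$ whose left end is at least $\eta/2$. In either case it meets $O(b)$ octaves. It can be cut into $O(b)$ pieces such that a piece with midpoint $s_0$ has length at most $\rho=\min\{1,s_0\}/4$.

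Let $E(s)=u+e^s-1$. On the complex disc $|s-s_0|\le\rho$,
$$\frac{|E(s)-E(s_0)|}{E(s_0)}\le\frac{e^\rho-1}{1-e^{-s_0}}\le\frac{1.2\,\rho}{0.6\min\{1,s_0\}}=\frac12 .$$
So $\ln(E/E(s_0))$ and $E(s_0)/E$ are analytic and bounded by $2$ there. Their Taylor polynomials of degree $d-1$ have error at most $4\cdot2^{-d}$ on the piece. Chebyshev interpolation has Lebesgue constant $O(\log d)$, so its error is $O(\eta)$. Finally, $\ln f_j=\ln E-s$, and $E(s_0)/E\ge2/3$ on the piece. ∎

### 4.3. The two summations

**Proposition 4.3.**

(i) *All values $h(y_q)$ can be computed with negligible absolute error in $O((nb+L)b^2)$ operations.*

(ii) *Given $a_q>0$, all $n$ sums $\sum_qa_q/E_i(y_q)$ can be computed with negligible relative error in $O((nb+L)b^3)$ operations.*

*Proof.* For each block, let $\xi_1,\dots,\xi_d$ be the Chebyshev points of its convex hull, and let $\psi_1,\dots,\psi_d$ be their Lagrange polynomials. The barycentric formula gives all $\psi_r(y)$ at one point $y$ in $O(d)$ operations. A one-point block uses the point itself.

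The regimes and pieces of a player partition $(0,\infty)$. Split the points in each of them into blocks. This gives $O(nb^2)$ pairs of a player and a block.

(i) For a block in a piece of $j$, add $\ln f_j(\xi_r)$ to the $r$-th accumulator of that block. For a block in a regime of $j$, accumulate the coefficients of $1$, $x$ and $\ln x$ given by the table. Then, for each $y_q$, evaluate and add the accumulated functions of the blocks containing it. Every player contributes exactly once, with error $O(\eta)$.

(ii) For every block compute $\sum a_q$, $\sum a_q/y_q$ and the $d$ sums $\sum a_q\psi_r(y_q)$. A block in a piece of $i$ contributes
$$\sum_r\frac1{E_i(\xi_r)}\sum_qa_q\psi_r(y_q),$$
with relative error $O(\eta)$ by Lemma 4.2. The constant and linear regimes use the first two sums. The exponential regime is one range query in Lemma 4.1, with $\lambda=w_i$. The true contributions are positive, so their total also has negligible relative error. ∎

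## 5. Choice of the nodes and error analysis

Let $\mathcal J$ be the family of octaves that meet some $R_j$. Each $R_j$ meets $O(b)$ octaves, so $|\mathcal J|=O(nb)$. An octave may have about $\sqrt{n/b}$ panels, so keeping all of them could cost order $n^{3/2}$. We show that $O(nb)$ panels suffice.

### 5.1. Two kinds of octaves

For $J=[X,2X]\in\mathcal J$, let $m_J$ be the number of players whose linear regime contains $[X/2,2X]$. Let $t_J$ be the number whose transition set meets $[X/2,2X]$. By Lemma 4.2, $\sum_Jt_J=O(nb)$. Sorting and prefix sums give $\mathcal J$ and all these counts in $O(nb^2)$ operations.

Consider a player with $u_j<1$ who is counted in neither number. Then $[X/2,2X]$ lies in its constant or exponential regime. In the first case $f_j\ge u_j$ gives $x^2\kappa_j\le\eta^2$ there. In the second, (3.2) gives $x^2\kappa_j\le2b^2\eta$. The total over such players is negligible. Applying (3.2) to the other players shows that
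$$K_J=\frac{4(m_J+t_J+b)}{X^2}$$
satisfies (3.3). With this choice $J$ has fewer than $4\sqrt{(m_J+t_J+b)/b}=O(\sqrt n)$ panels.

Call $J$ *curved* if $m_J\ge t_J+b$. An octave that is not curved has $O(1+t_J)$ panels. We keep all panels of such octaves, $O(nb)$ in total.

In the linear regime, $x^2\kappa_j=1+O(\eta)\ge\frac12$. On a curved octave we therefore have
$$\frac{K_J}{64}\le\frac{m_J}{8X^2}\le\kappa(x)\le K_J\qquad(x\in J).\tag{5.1}$$

### 5.2. Selecting panels in the curved octaves

A *test* is a pair $(V,\lambda)$, where $\lambda$ is real and $V$ is a closed dyadic subinterval of a curved octave $J$, of length at least $\delta_J$. Given a family of tests, let $\mathcal W_V$ be the set of slopes $\lambda$ paired with $V$. For $x\in V$ define
$$M_V(\lambda)=\max_{x'\in V}\,\big(h(x')-\lambda x'\big),\qquad \Gamma_V(x)=\min_{\lambda\in\mathcal W_V}\big(M_V(\lambda)+\lambda x\big)-h(x)\ \ge0 .$$
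Thus $\Gamma_V(x)\le b$ means that, for some tested slope, $h(x)-\lambda x$ is within $b$ of its maximum on $V$.

**Lemma 5.1.** *Given $O(nb)$ tests, one can find in $O(nb^4)$ operations a set of $O(nb)$ panels with the following property. For every tested $V$, the set includes each panel of $V$ that contains a point with $\Gamma_V\le b$.*

*Proof.* *The procedure.* It runs in $O(\log n)$ rounds. In round $r$, the intervals handled in the octave $[X,2X]$ have length $\delta=2^{-r}X$. Each tested $V$ has its own list, which starts as $\{V\}$ in the round with $\delta=|V|$. Put $\Delta=K_J\delta^2$, so that $\Delta>b/4\ge128$. A round has four steps.

1. Use Proposition 4.3(i) to compute values $\hat h$, within $1$ of $h$, at the endpoints of all listed intervals.
2. For each $V$ and $\lambda\in\mathcal W_V$, let $\hat M_V(\lambda)$ be the maximum of $\hat h(y)-\lambda y$ over the endpoints in the list of $V$. Define $\hat\Gamma_V$ at these endpoints from $\hat M_V$ and $\hat h$.
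3. Delete each interval for which $\hat\Gamma_V>5\Delta$ at both endpoints.
4. If $\delta=\delta_J$, output the remaining intervals. Otherwise halve them.

Step 2 amounts to computing and searching envelopes of lines. It costs $O(b)$ per endpoint and per slope.

*No required interval is deleted.* On $J$ we have $h''\ge-K_J$. On an interval of length $\delta$, the function $h(x)-\lambda x$ therefore exceeds the larger of its endpoint values by at most $\Delta/8$. Also $\hat M_V\le M_V+1$. If a listed interval contains a point with $\Gamma_V\le b$, it follows that one of its endpoints has
$$\hat\Gamma_V\le b+\Delta/8+2<5\Delta .$$
Such an interval is never deleted.

In particular, the list always covers the points at which the maxima $M_V(\lambda)$ are attained. Hence $\hat M_V\ge M_V-\Delta/8-1$. Every interval that survives step 3 thus has an endpoint with
$$\Gamma_V\le5\Delta+\Delta/8+2\le6\Delta.\tag{5.2}$$
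It remains to count the points of $V\cap\delta\mathbb Z$ that satisfy (5.2) in a given round.

*The convex part has few large second differences.* For an interior grid point $y$ of an octave, call $(y-\delta,y+\delta)$ its stencil. Call $y$ *rough* if
$$h_+(y-\delta)-2h_+(y)+h_+(y+\delta)>1 .$$
We claim that in one round there are at most $6n$ rough points in all octaves together.

Let $u_j>1$ and $\mu_j=\ln(u_j-1)$. As a function of $s=w_jx$, we have $\ln f_j=\ln(1+e^{\mu_j-s})$, whose second derivative lies in $[0,e^{-|s-\mu_j|}]$. The second difference of $\ln f_j$ at $y$ is the integral of this derivative over the scaled stencil, weighted by the distance from $s$ to the nearer end. If $\mu_j$ is not in the scaled stencil, that distance is at most $|s-\mu_j|$.

Every point lies in at most two stencils. So at most $2n$ stencils contain one of the points $\mu_j/w_j$. Over all other stencils, the second differences of $h_+$ sum to at most
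$$2n\int_{\mathbb R}|t|e^{-|t|}\,dt=4n .$$
This proves the claim.

*The count.* Call an interior grid point of $V$ *bad* if it is rough, or if its stencil contains a corner of $\min_\lambda(M_V(\lambda)+\lambda x)$. There are at most $2|\mathcal W_V|$ points of the second kind. At an interior grid point that is not bad, (5.1) shows that the second difference of $\Gamma_V$ is at least
$$\Delta/64-1\ge\Delta/128 .$$

Suppose that two grid points satisfying (5.2) are $k$ steps apart, with no bad point strictly between them. By discrete convexity, the grid point $\lfloor k/2\rfloor$ steps after the first has
$$0\le\Gamma_V\le6\Delta-\frac{\Delta}{256}\lfloor k/2\rfloor\lceil k/2\rceil .$$
Hence $k\le78$. The number of survivors in the list of $V$ is therefore at most a constant times one plus the number of its bad points.

Each rough point lies in $O(\log n)$ of the dyadic intervals $V$. The total number of survivors in a round is thus
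$$O\Big(\sum_V|\mathcal W_V|+n\log n\Big)=O(nb).$$
So every round handles $O(nb)$ intervals and costs $O(nb^3)$ operations.

To bound the output, apply the same count once more with $\delta=\delta_J$ in every octave $J$. This is permitted because the count only needs one mesh size per octave. It gives $O(nb)$ panels. ∎

### 5.3. Proof of Theorem 1

Put $x_i^*=\ln(2+u_i)/w_i$. We need two facts about $E_i$.

First, on $J\cap(0,x_i^*]$, for any octave $J$, the function $E_i$ varies by a factor of at most $4$. If $u_i\ge1$, this holds because $u_i\le E_i\le2u_i+1$ there. If $u_i<1$, it holds because $s=w_ix\le\ln3$ and $(e^{2s}-1)/(e^s-1)=e^s+1\le4$.

Second, on $[x_i^*,\infty)$ we have $E_ie^{-w_ix}=1+(u_i-1)e^{-w_ix}\in[\frac12,2]$.

For each player $i$ and each curved octave $J=[X,2X]$ with $X\le\Lambda/w_i$, create tests as follows.

- If $J\subseteq(0,x_i^*]$, use $(J,0)$. This test is created once for every curved octave and is shared by all players.
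- If $J\subseteq[x_i^*,\infty)$, use $(J,w_i)$. Since $w_ix_i^*\ge\ln2$, a player has $O(\log\Lambda)$ such tests.
- Otherwise keep a panel containing $x_i^*$. Split the panels to its left into $O(\log n)$ dyadic intervals with slope $0$. Split those to its right likewise, with slope $w_i$.

There are $O(nb)$ tests. For every test $(V,\lambda)$ used by player $i$, the two facts show that $g_i(x)/e^{h(x)-\lambda x}$ varies on $V$ by a factor of at most $4$.

Apply Lemma 5.1 and keep the panels it returns, along with those already kept. Their Fejér rules form a positive rule with nodes $y_q$ and weights $\omega_q$, of size $L=O(nb^2)$. For player $i$ this rule has three sources of error.

1. By Lemma 3.2, the quadrature error on the kept panels is at most $8n\eta I_i$ per octave.
2. By Lemma 3.1(c), the integral of $g_i$ outside the octaves of $\mathcal J$ with $X\le\Lambda/w_i$ is at most $2\eta I_i$.
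3. A discarded panel in one of those octaves lies in some test $(V,\lambda)$ used by $i$. On it, $h(x)-\lambda x<M_V(\lambda)-b$. Hence $g_i(x)\le4\eta\max_Vg_i\le4\eta nI_i/X$ by Lemma 3.1(a). Such panels contribute at most $4n\eta I_i$ per octave.

Altogether,
$$\Big|\sum_q\omega_qg_i(y_q)-I_i\Big|\le\big(12n|\mathcal J|+2\big)\,\eta\,I_i ,\tag{5.3}$$
which is a negligible relative error.

Compute values $\hat h(y_q)$ by Proposition 4.3(i). Apply Proposition 4.3(ii) with $a_q=\omega_qe^{\hat h(y_q)}$, and multiply the $i$-th result by $(u_i-1)w_i$. By (3.1) and (5.3), the output satisfies (1.2). The most expensive step is Proposition 4.3(ii), which takes $O(nb^5)$ operations. ∎

## 6. Linear cost for moderate factors and weights

To spend only constant work on each player, we now interpolate in the parameters $(w_j,u_j)$.

**Proof of Theorem 2.** Put $D=n^{1/20}$. Here $b=O(\log n)$ and $\eta\ge n^{-O(1)}$, with constants depending on $c$. By Theorem 1 we may assume that $n$ is large in terms of $c$. Rescale the weights so that $1\le w_j\le e^D$. This does not change (1.1).

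*Step 1: the rule.* Use all octaves that meet $[\eta/(ne^D),\Lambda]$. There are $O(D)$ of them. Take $K_J=4(n+b)/X^2$, which satisfies (3.3) by (3.2), and keep every panel. The resulting rule has $L=O(D\sqrt{nb})$ nodes. By Lemmas 3.1(c) and 3.2, it integrates each $g_i$ with negligible relative error. This remains true for player $i$ if any octaves with $X>\Lambda/w_i$ are omitted.

At every node, $w_jy_q\ge s_*:=\eta/(2ne^D)$, so $f_j(y_q)\ge s_*/2$. Replacing $u_j$ by $\max\{u_j,\eta s_*\}$ therefore changes $f_j(y_q)$ by a factor $1+O(\eta)$. We make this replacement in the quadrature sums.

The points $(\ln w_j,\ln u_j)$ now lie in a box with sides $O(D)$. Cover it by $O(D^6)$ squares of side $D^{-2}$, and assign each player to a square that contains its point.

*Step 2: interpolation on a square.* Let $(\ln w,\ln u)$ be the centre of a square, so that $u\le e^{2D}$. For a node $y$ put $s=wy$ and $f=(1-e^{-s})+ue^{-s}$. Let $\tilde f$ be the same expression in $\tilde s=se^\alpha$ and $\tilde u=ue^\beta$. Here $\alpha,\beta$ are complex with $|\alpha|,|\beta|\le\rho:=c_0/D$, and $c_0$ is a small absolute constant.

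We have $|\tilde s-s|\le2\rho s$ and $\operatorname{Re}\tilde s\ge s/2$. Hence
$$|e^{-\tilde s}-e^{-s}|\le2\rho se^{-s/2}\le2\rho(1-e^{-s})\le2\rho f .$$
If $s\le8D$, the term $ue^{-s}$ changes by a factor $1+O(c_0)$. If $s>8D$, both $ue^{-s}$ and $|\tilde ue^{-\tilde s}|$ are at most $2e^{-2D}$, while $f\ge\frac12$. In either case
$$|\tilde f/f-1|\le\tfrac12.\tag{6.1}$$

So $\ln(\tilde f/f)$ and $f/\tilde f$ are analytic and bounded by $2$ on the polydisc of radius $\rho$. The side of the square is $O(\rho/D)$. For fixed $k$, interpolation at $k\times k$ Chebyshev points of the square therefore has error $O(D^{-k})$. Choose a constant $k=k(c)$ for which this is at most $\eta$.

Let $f^{(r)}$ be the factor whose parameters are the $r$-th interpolation point. Let $\psi_r(j)$ be the corresponding Lagrange polynomial evaluated at player $j$. For every player $j$ of the square, $\sum_r|\psi_r(j)|=O(1)$, and at every node
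$$\ln f_j=\sum_r\psi_r(j)\ln f^{(r)}+O(\eta),\qquad \frac1{f_j}=(1+O(\eta))\sum_r\frac{\psi_r(j)}{f^{(r)}} .\tag{6.2}$$

Add up the $\psi_r(j)$ within each square. The first formula then gives all $h(y_q)$, with negligible error, in $O(n+D^6L)$ operations.

By the second formula, $I_i$ equals $\sum_r\psi_r(i)\mathcal L_r(w_i)$ up to negligible relative error, where
$$\mathcal L_r(\lambda)=\sum_q\frac{\omega_qF(y_q)}{f^{(r)}(y_q)}\,e^{-\lambda y_q}.$$
In this sum we keep only the octaves with $X\le\Lambda/w_*$, where $w_*$ is the least weight of a player in the square. All its nodes are then at most $\bar y:=2\Lambda/w_*$. By (6.1), each $\mathcal L_r(w_i)$ is $O(I_i)$. It thus suffices to compute these numbers with negligible relative error.

*Step 3: constant work per evaluation.* Let $w_i^\circ=\lfloor\bar yw_i\rfloor/\bar y$. The integers $\lfloor\bar yw_i\rfloor$ are $O(n)$. Two counting sorts therefore order all players by square and by $w_i^\circ$ in $O(n)$ operations.

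Fix a square and an index $r$. Write $a_q$ for the coefficients of $\mathcal L_r$, and use the windows of Section 4.1. Passing from $w_i^\circ$ to $w_i$ changes each term by a factor in $[e^{-1},1]$. By (W1), we may therefore restrict the sum $\mathcal L_r(w_i)$ to $Q(w_i^\circ)$.

By (W3), the sorted players of the square fall into at most $2L$ runs, each with a common window. Binary search locates each run in $O(b^2)$ operations.

Consider a run whose window $Q$ has first node $y_l$ and span $\ell\le\bar y$. If $\ell=0$, there is only one term to evaluate. Otherwise (W2) places all weights of the run in a known interval of length $(2b+1)/\ell$. Cut this interval into $O(bD)$ equal parts of length at most $1/(D\ell)$.

The function
$$G(\lambda)=\sum_{q\in Q}a_qe^{-\lambda(y_q-y_l)}$$
satisfies $|G^{(k)}|\le\ell^kG$ and varies by a factor of at most $e$ on each part. Interpolation at $k$ Chebyshev points of a part thus has relative error $O(D^{-k})$. Obtain the interpolation data from Lemma 4.1. After that, each player of the run needs $O(1)$ operations.

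Apart from the constant work per player, one sum $\mathcal L_r$ costs $O(L\cdot bD\cdot b^3)$ operations. There are $O(D^6)$ such sums. The total is
$$O(n+D^7Lb^4)=O(n+n^{9/10}b^5)=O(n).\qquad∎$$

## 7. An example, applications, and method comparison

### 7.1. An instance with no short exact anchor

**Proposition 7.1.** *Let all $u_j=\frac12$, let $w_1=1$, and let $w_j=2^{j-2}$ for $j\ge2$. Then the reduced denominator of $\phi_1$ has $\Omega(2^n)$ digits.*

*Proof.* Put $m=2^{n-1}$. Each $k\in\{1,\dots,m\}$ equals $w(S_k)$ for exactly one coalition $S_k\ni1$. By (1.1),
$$\phi_1=\sum_{k=1}^m\frac{(-1/2)^{|S_k|}}k .$$
An odd prime in $(m/2,m]$ divides the denominator of exactly one term, so it divides the reduced denominator of the sum. By the prime number theorem, the product of these primes is $e^{(1/2+o(1))m}$. ∎

The input here has only $O(n^2)$ bits. Exact rational output, which is feasible for equal weights, is thus impossible in polynomial time for general weights.

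### 7.2. Application: choice and ranking probabilities

**Corollary 7.2.** *For arbitrary positive weights, each of the following vectors can be computed with relative error $\varepsilon\in(0,\frac12)$ in every entry, in $O(n\log^5(n/\varepsilon))$ operations.*

(a) *The probabilities that item $i$ is drawn last, when items are drawn without replacement in proportion to their weights.*

(b) *The probabilities that item $i$ is chosen, when each item $j$ is considered independently with probability $p_j\in[0,1]$, and one considered item, if there is any, is chosen in proportion to its weight.*

*Proof.* (a) The order of the draws is that of independent exponential variables with rates $w_j$. The probability is therefore $w_iI_i=-\phi_i$ for the game with all $u_j=0$.

(b) Suppose first that all $p_j<1$, and put $u_j=1/(1-p_j)$. The considered set equals $S$ with probability $\prod_{j\in N}(1-p_j)\prod_{j\in S}(u_j-1)$. By (1.1), the required probability is $\phi_i\prod_j(1-p_j)$.

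In general the probability is $p_i\,\mathbb E\,[w_i/(w_i+w(C))]$, where $C$ is the set of other considered items. The expectation is at least $\gamma=\min_jw_j/w(N)$. Replace every $p_j=1$ by $1-\varepsilon\gamma/(4n)$. This changes the expectation by at most $\varepsilon\gamma/4$, and changes $p_i$ by a relative amount of at most $\varepsilon/8$. Now apply Theorem 1 with tolerance $\varepsilon/4$. Its cost does not depend on the resulting large factors. ∎

### 7.3. Comparison of the methods

With $D=n^{1/20}$, the bounds in exact arithmetic are as follows.

| Method | Factors | Weights | Operations | Error |
|---|---|---|---|---|
| Anchor and propagate | $[0,1]$ | equal | $\frac32n^2+O(n)$ | certified, depends on the instance |
| FFT–multipoint | real | equal | $O(n\log^2n)$ | none |
| QuadraSHAP | real | equal | $O(nm)$, $m\le\lceil n/2\rceil$ | prescribed, absolute |
| Theorem 1 | $[0,\infty)$ | any positive | $O(n\log^5(n/\varepsilon))$ | relative $\varepsilon$ |
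| Theorem 2 | $[0,e^D]$ | ratios at most $e^D$ | $O(n)$ | relative $n^{-c}$ |

For equal weights, the gain over the earlier operation counts comes from Theorem 2. Theorem 1 removes all restrictions on the positive weights and on the sizes of the nonnegative factors. Both results are asymptotic, and their constants have not been optimized. Negative factors are not covered, because the proofs use the positivity of the integrands.
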